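# A Cube-Root Law for Decoding Distributionally Robust Tree Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributionally robust tree predictor is a mixed strategy in a game, whereas a parser must return one tree. We determine how much attachment score this last step costs. The two inference rules proposed for the method are not Fisher consistent: at an exact minimizer of the surrogate risk, both can have an excess error proportional to the sentence length. Among consistent deterministic decoders, the best guarantee for $n$ tokens and excess surrogate risk $\delta$ per token is an excess error of $\Theta(\min\{n^2\delta,\delta^{1/3}\})$ per token. It is attained in polynomial time, for both arborescences and single-root dependency trees. The best previous bound, from Carathéodory's theorem, is about $n^2\delta$ and is vacuous for long sentences. We also show that the optimal constant in a linear bound is $n^2/2+O(n)$.

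## 1 Introduction

A surrogate loss is useful when a small excess surrogate risk implies a small excess evaluation loss. In structured prediction, this implication depends on the decoder that turns scores into an output, and its strength depends on the size of the output. Both dependencies matter in dependency parsing, where outputs must be trees and sentences can be long.

Li et al. [2022] derive a surrogate for tree prediction from moment-based distributionally robust optimization (DRO). Their consistency result concerns an equilibrium *distribution* over trees. For inference, they return one maximum weight tree, using either the learned scores or the equilibrium marginals as weights. This leaves a question: how much of the guarantee for the distribution can be retained by a single tree?

It turns out that neither rule is consistent. A general remedy is to write the equilibrium as a sparse mixture and return its heaviest component [Cao et al., 2025]. On $n$ tokens this multiplies the excess risk by about $n^2$, so it gives no guarantee that is uniform in the sentence length.

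We show that a uniform guarantee exists and that its optimal exponent is $1/3$. The decoder tests each tree of the equilibrium mixture by solving the same game once more. The exponent is caused by the tree constraint: when heads can be chosen independently, it is $1/2$.

**Contributions.** (1) We show that both existing inference rules are inconsistent. (2) We prove a rounding theorem for arborescence polytopes, which yields a decoder with a length-free comparison inequality. (3) We prove a matching lower bound for every consistent decoder, at every length and accuracy. (4) We determine the optimal linear constant asymptotically.

**Paper structure.** Section 2 fixes notation and reviews earlier bounds. Section 3 gives the decoder and the main theorem. Section 4 presents the rounding theorem and the hard instance. Section 5 contains extensions, and Section 6 discusses limitations. The proofs are in Appendix A.

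## 2 Background and Related Works

### 2.1 Tree Structured Prediction

Let $V$ be a set of $n\ge4$ tokens and let $r\notin V$ be the root. The arc set $\mathcal E$ consists of all $(u,v)$ with $v\in V$ and $u\in(V\cup\{r\})\setminus\{v\}$. We identify a tree $y$ with its incidence vector and write $y(v)$ for the head (parent) of $v$.

Throughout, $\mathcal Y$ is either the set $\mathcal Y_{\rm arb}$ of $r$-arborescences or the set $\mathcal Y_{\rm dep}$ of those in which $r$ has one child, and $\mathcal A=\operatorname{Conv}(\mathcal Y)$. Write $\operatorname{in}(S)$ for the arcs entering $S$. By Edmonds [1967],

$$\mathcal A_{\rm arb}=\{x\ge0:\ x(\operatorname{in}(v))=1\ \ \forall v\in V,\quad x(\operatorname{in}(S))\ge1\ \ \forall\,\emptyset\ne S\subseteq V\}.$$

The polytope $\mathcal A_{\rm dep}$ is the face on which $x(\operatorname{in}(V))=1$. The loss $\ell(y,y')=n-\langle y,y'\rangle$ counts wrong heads and equals half the Hamming loss.

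### 2.2 The Adversarial Surrogate

Put $\sigma(w)=\max_{y\in\mathcal Y}\langle w,y\rangle$. For arc scores $\psi\in\mathbb R^{\mathcal E}$, define

$$G(\psi)=\min_{p\in\mathcal A}\sigma(\psi-p)=\max_{q\in\mathcal A}\big[\langle\psi,q\rangle-\sigma(q)\big].\tag{1}$$

The two expressions agree by the minimax theorem. We call a minimizing $p$ an *equilibrium prediction*. Up to scaling, the DRO estimator of Li et al. [2022] minimizes a regularized empirical average of

$$\ell_{\rm adv}(\psi,y)=n+G(\psi)-\langle\psi,y\rangle .$$

This is the tree case of the adversarial, or max-min margin, loss [Fathony et al., 2018, Nowak-Vila et al., 2020].

### 2.3 Comparison Inequalities

Frongillo and Waggoner [2021] prove that every consistent pair of a polyhedral surrogate and a decoder satisfies a linear bound, with a constant depending on the problem. For the adversarial loss with $k$ classes, Duchi et al. [2018] obtain the constant $k$. Nowak-Vila et al. [2020] treat argmax decoding of structured outputs under an additional hypothesis on the probability of optimal outputs. Proposition 2 shows that the conclusion fails for trees. Fei and Luo [2026] study failures of argmax decoding for a different surrogate, the structured SVM.

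The closest work is Cao et al. [2025], whose family of losses contains $\ell_{\rm adv}$. They prove a linear bound with constant one for randomized prediction. For deterministic prediction, Carathéodory's theorem gives them the affine dimension plus one, which is at most $n^2-n+1$ here. Mastin et al. [2014] compare deterministic and randomized minmax regret in combinatorial optimization, with a factor equal to the number of cost scenarios. None of these results gives a length-free bound for deterministic decoding of $\ell_{\rm adv}$.

## 3 Method

### 3.1 Formulation

Let $\mu\in\mathcal A$ be the arc marginals of the true tree given the input. Define

$$R(p,\mu)=\sigma(\mu)-\langle p,\mu\rangle,\qquad R_{\rm adv}(\psi,\mu)=G(\psi)-\langle\psi,\mu\rangle+\sigma(\mu).$$

The first is the conditional excess loss of a prediction with marginals $p$. The next lemma identifies the second as the conditional excess surrogate risk. Part (i) is a case of the randomized bound of Cao et al. [2025].

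**Lemma 1.** *(i) If $p$ is an equilibrium prediction for $\psi$, then $R(p,\mu)\le R_{\rm adv}(\psi,\mu)$. (ii) For every $p\in\mathcal A$, $R_{\rm adv}(p,\mu)\le R(p,\mu)$. In particular, $\min_\psi R_{\rm adv}(\psi,\mu)=0$.*

A *decoder* is a measurable map $h:\mathbb R^{\mathcal E}\to\mathcal Y$. It is *Fisher consistent* if $R_{\rm adv}(\psi,\mu)=0$ implies $R(h(\psi),\mu)=0$. A data distribution and a score function induce a joint law of $(\psi,\mu)$. Taking the supremum over all such laws, set

$$\zeta_h(\delta)=\sup\Big\{\tfrac1n\,\mathbb E\,R(h(\psi),\mu)\ :\ \tfrac1n\,\mathbb E\,R_{\rm adv}(\psi,\mu)\le\delta\Big\}.$$

Thus $\zeta_h(\delta)$ is the largest possible loss of attachment score relative to the Bayes predictor. Let $\zeta_n^*(\delta)$ be its infimum over Fisher consistent decoders.

### 3.2 Existing Inference Rules

*Weight construction* returns a tree maximizing $\langle\psi,y\rangle$. *Minimum Bayes risk decoding* returns a tree maximizing $\langle p,y\rangle$, where $p$ is an equilibrium prediction.

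**Proposition 2.** *(i) For $n\ge8$ and either class of trees, there are $\psi$ and $\mu$ with $R_{\rm adv}(\psi,\mu)=0$ such that every possible output $y$ of either rule satisfies*

$$R(y,\mu)\ge\tfrac1{48}\lfloor(n-2)/6\rfloor .$$

*(ii) For dependency trees on five tokens, there is a distribution of full support for which both rules are suboptimal at the surrogate minimizer of least Euclidean norm.*

With one indicator feature per arc and the Euclidean norm, the minimizer in (ii) is the limit of the population DRO solution as the ambiguity radius tends to zero. Regularization therefore does not remove the failure. There is no conflict with Corollary 3 of Li et al. [2022], which concerns the randomized predictor.

### 3.3 Inference

Fix $K>0$. The decoder $h_K$ has three steps.

1. Compute an equilibrium prediction $p$ for $\psi$.
2. Write $p$ as the mean of a distribution $\mathbb P$ on at most $n^2$ trees.
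3. Return a tree in the support of $\mathbb P$ that minimizes

$$\Delta_K(y):=\max_{\mu\in\mathcal A}\big[R(y,\mu)-(K+1)R(p,\mu)\big]=K\,G\Big(p+\frac{p-y}{K}\Big).\tag{2}$$

The equality in Eq. (2) follows from the second expression in Eq. (1). The games are linear programs over polytopes with efficient optimization oracles. Hence they, and the decomposition in step 2, can be computed in polynomial time [Grötschel et al., 1988]. If $R_{\rm adv}(\psi,\mu)=0$, every tree in the support is Bayes optimal by Lemma 1, so $h_K$ is Fisher consistent.

### 3.4 Statistical Properties

**Theorem 3.** *For either class of trees, all $n\ge4$ and all $\delta\in(0,1]$,*

$$\frac1{96}\min\{n^2\delta,\ \delta^{1/3}\}\ \le\ \zeta_n^*(\delta)\ \le\ \min\{n^2\delta,\ 11\,\delta^{1/3}\}.$$

*The two upper bounds hold for $h_K$ with $K=n^2-1$ and $K=3\delta^{-2/3}$, respectively.*

The linear behavior of this polyhedral surrogate therefore lasts only up to $\delta\asymp n^{-3}$. At $\delta=n^{-2}$, the Carathéodory bound is essentially trivial, while the optimal guarantee has order $n^{-2/3}$.

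For comparison, drop the tree constraint and consider one token. Predict a mode of $p$, whose probability is $\pi$, say. The excess loss is at most $\delta/\pi$, and also at most $\max_u\mu_u\le\delta+\pi$. Hence it is at most $\delta+\sqrt\delta$. Taking $p$ uniform on $k$ heads and $\mu$ uniform on those not predicted shows that the exponent $1/2$ is sharp in that setting.

## 4 Rounding in Arborescence Polytopes

### 4.1 One Tree for All Distributions

**Theorem 4.** *Let $\mathbb P$ be any distribution on $\mathcal Y$, with mean $p$. For all $K>0$ and all real $b\ge1$,*

$$\mathbb E_{y\sim\mathbb P}\Big(\Delta_K(y)-\frac{3n}b\Big)_+\le\frac{10nb}K .$$

*Consequently $\mathbb E\,\Delta_K(y)\le 11n/\sqrt K$, and some tree $y$ in the support of $\mathbb P$ satisfies*

$$R(y,\mu)\le(K+1)R(p,\mu)+\frac{11n}{\sqrt K}\qquad\text{for all }\mu\in\mathcal A.\tag{3}$$

The maximum over $\mu$ is inside the expectation, so the true distribution may be chosen after the tree is drawn.

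The proof uses duality to express the excess loss as a count of surplus entries into disjoint token sets. A surplus entry is witnessed by a pair of tokens, and considering all pairs would cost order $n^2$. We instead cut an independent sample tree into blocks of size about $b$ and use only pairs within a block. The cuts cost order $n/b$, and rare events among the remaining pairs cost order $nb/K$.

### 4.2 A Hard Instance

Reserve two *hub* tokens $o',o$, attached as $r\to o'\to o$. A *gadget of order $b$* has tokens $U=\{u_1,\dots,u_b\}$ and $W=\{w_1,\dots,w_b\}$. For $i,j\in[b]$, its configuration $T_{ij}$ consists of:

- the arcs $o\to w_i\to u_j$;
- the path $u_1,\dots,u_b$, oriented away from $u_j$;
- the arcs $u_1\to w_{i'}$ for all $i'\ne i$.

Take $m=\lfloor(n-2)/(2b)\rfloor$ disjoint gadgets and attach the remaining tokens to $o$. Let $p^{(b)}$ be the mean tree when each gadget takes a uniformly random configuration.

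At scores $p^{(b)}$, consistency forces a decoder to choose some $T_{ij}$ in every gadget. Acyclicity then lets an adversary penalize that one configuration, out of $b^2$, by a constant. Per token, the excess loss has order $1/b$ and the excess surrogate risk is $O(1/b^3)$.

**Proposition 5.** *For every Fisher consistent $h$ and every integer $1\le b\le(n-2)/2$,*

$$\zeta_h(\delta)\ge\min\Big\{b^2\delta,\ \frac1{96b}\Big\}.$$

## 5 Extensions

### 5.1 Parameter-free Decoding

The choice of $K$ in Theorem 3 depends on $\delta$. One decoder can serve all accuracies at a logarithmic cost.

**Corollary 6.** *There is a polynomial-time decoder $h$ such that, for all $\delta\in(0,1]$,*

$$\zeta_h(\delta)\le\min\big\{2n^2\delta,\ 49\,\delta^{1/3}\log_2^{2/3}(2/\delta)\big\}.$$

### 5.2 The Optimal Linear Constant

Let $C_n$ be the infimum of the constants $C$ for which some decoder satisfies $R(h(\psi),\mu)\le C\,R_{\rm adv}(\psi,\mu)$ for all $\psi,\mu$. Asymptotically, it is half the Carathéodory bound.

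**Theorem 7.** *For either class of trees and all $n\ge4$,*

$$\lfloor(n-2)^2/2\rfloor\le C_n\le\lfloor n^2/2\rfloor+n-1 .$$

### 5.3 Sentences of Varying Length

The additive term in Eq. (3) is linear in $n$, so the inequality can be averaged over sentence lengths. The cube-root upper bounds therefore hold for any length distribution with finite mean, with both excess risks divided by that mean. This is the normalization of corpus-level attachment score.

## 6 Discussion and Conclusion

Returning one tree changes the optimal comparison inequality of the DRO tree surrogate to $\Theta(\min\{n^2\delta,\delta^{1/3}\})$, compared with the bound $\delta$ for randomized prediction. A suitable tree can always be found in the equilibrium mixture, although the two maximum weight rules can miss that mixture entirely.

These are worst-case results over score functions. They do not measure how often the failures occur on treebanks, and we report no experiments. The decoder $h_K$ solves up to $n^2$ additional games, and the numerical constants are not optimized. We do not know whether the logarithm in Corollary 6 can be removed.

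## A Technical Proofs

We use the notation $R(p,\nu)=\sigma(\nu)-\langle p,\nu\rangle$ for arbitrary vectors $\nu$. For each tree $y$, fix a linear order $\prec_y$ on $V\cup\{r\}$ in which every head precedes its dependents.

### A.1 Proof of Lemma 1

For an equilibrium prediction $p$, we have $G(\psi)=\sigma(\psi-p)\ge\langle\psi-p,\mu\rangle$, which gives (i). For $p\in\mathcal A$, we have $G(p)\le\sigma(0)=0$, which gives (ii). Thus $R_{\rm adv}\ge0$, with equality when $\psi$ is a Bayes optimal tree. ∎

### A.2 Proof of Proposition 2

Call a tree *standard* if it contains $r\to o'\to o$ and has no other root arc. Call $\nu\ge0$ *admissible* if it is supported on arcs from tokens to non-hub tokens and $\nu(\operatorname{in}(v))\le1/4$ for every $v$. The first lemma realizes such weights by actual label distributions.

**Lemma 8.** *For every admissible $\nu$ there is $\mu\in\mathcal A_{\rm dep}$ such that $R(y,\mu)\ge R(y,\nu)$ for all $y\in\mathcal Y$, with equality for standard $y$. Consequently, if $p$ is a mixture of standard trees maximizing $\nu$ and $h$ is Fisher consistent, then $h(p)$ maximizes $\nu$.*

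*Proof.* Let $\mu^0$ equal $1$ on $(r,o')$ and $(o',o)$. For a non-hub token $v$ and a token $u\ne v$, let
$$\mu^0_{uv}=\frac{1-\nu(\operatorname{in}(v))}{n-1}.$$
Set the other entries to zero and put $\mu=\mu^0+\nu$.

Every token has incoming mass one, and the root has outgoing mass one. A token set containing a hub is entered by an arc of weight one. A set $S$ of at least two non-hub tokens has incoming mass at least
$$\frac34\cdot\frac{|S|(n-|S|)}{n-1}\ge\frac34\cdot\frac{2(n-2)}{n-1}\ge1 .$$
Hence $\mu\in\mathcal A_{\rm dep}$.

Every standard tree maximizes $\mu^0$. Any tree can be made standard without decreasing its $\nu$-weight, by resetting the heads of the hubs and moving the other root children to $o$. Therefore $\sigma(\mu)=\sigma(\mu^0)+\sigma(\nu)$, which proves the first assertion. For the second, Lemma 1 gives $R_{\rm adv}(p,\mu)=0$, so $R(h(p),\nu)\le R(h(p),\mu)=0$. ∎

In a gadget, give weight $3$ to the path arcs in both directions, weight $2$ to all arcs $(u_1,w_i)$ and $(w_i,u_j)$, and weight $1$ to all arcs $(o,w_i)$. Let $\omega$ be the sum of these weight vectors over all gadgets.

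**Lemma 9.** *A tree has weight at most $5b-2$ in a gadget, with equality exactly when its arcs into the gadget's tokens form some $T_{ij}$.*

*Proof.* The weight is the sum of three counts: the weighted arcs used, those among them lying inside $U\cup W$, and the path arcs used. These counts are at most $2b$, $2b-1$ and $b-1$. Every $T_{ij}$ attains all three bounds.

Conversely, suppose all three are attained. Exactly one $w_i$ has head $o$, and the other members of $W$ have head $u_1$. The set $U$ is entered once, at some $u_j$, and the path is oriented away from $u_j$. The head of $u_j$ lies in $W$. It must be $w_i$, because all other members of $W$ are descendants of $u_j$. ∎

*Proof of Proposition 2(i).* Take $b=3$ and $\psi=p=p^{(3)}$. The vector $\omega/48$ is admissible. Let $\mu$ be given by Lemma 8. Lemmas 1 and 9 give $R_{\rm adv}(p,\mu)=0$.

We first show that $p$ is the only equilibrium prediction. Let $p'$ be one and put $d=p-p'$, so that $\sigma(d)=G(p)\le0$. The uniform distribution on $\mathcal Y_{\rm dep}$ has mean $\bar\mu$ with all entries $1/n$, and $\langle d,\bar\mu\rangle=0$. Hence $\langle d,y\rangle=0$ for every $y\in\mathcal Y_{\rm dep}$.

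Changing the head of a leaf $v$ shows that $d_{uv}$ has the same value $\alpha_v$ for all tokens $u\ne v$. Then $d_{rv}=-(n-1)\alpha_v$. A tree with root child $v$ gives $\sum_w\alpha_w=n\alpha_v$, so all $\alpha_v$ are equal. Finally, $d_{o'o}\ge0$ and $d_{uo}\le0$ for a non-hub token $u$. Thus $d=0$.

Both rules therefore maximize $\langle p,y\rangle$. Suppose $y$ agrees with $T_{ij}$ in some gadget. Replacing $(o,w_i),(w_i,u_j)$ by $(u_1,w_i),(o,u_j)$ gives a tree in $\mathcal Y$ and raises the score by $2/3-1/3-1/9>0$. A maximizer thus differs from every $T_{ij}$ in every gadget. Lemmas 8 and 9 give $R(y,\mu)\ge m/48$. ∎

*Proof of Proposition 2(ii).* Use tokens $c,w_1,\dots,w_4$. Let $T_i$ consist of $r\to w_i\to c$ and the arcs $c\to w_{i'}$ for $i'\ne i$. Let $p$ be their average and let $\nu$ be the indicator of its support. The dependency trees maximizing $\nu$ are exactly $T_1,\dots,T_4$.

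Let $L$ be the direction space of $\mathcal A_{\rm dep}$ and let $\Pi$ be the orthogonal projection onto $L$. For small $\theta>0$, the point $\mu=\bar\mu+\theta\Pi\nu$ is in the relative interior of $\mathcal A_{\rm dep}$. It is therefore the mean of a distribution of full support, and its Bayes optimal trees are the $T_i$.

By Eq. (1), $R_{\rm adv}(\psi,\mu)=0$ exactly when $\mu$ maximizes $\langle\psi,q\rangle-\sigma(q)$ over $\mathcal A_{\rm dep}$. Equivalently,
$$\psi\in\operatorname{Conv}\{T_1,\dots,T_4\}+L^\perp .$$
By symmetry and strict convexity, the point of least norm in this set is $\Pi p$.

Both rules are invariant under shifts in $L^\perp$. The equilibrium prediction for $p$ is again unique, since the argument above places $p-p'$ in $L\cap L^\perp$. Both rules thus maximize $\langle p,y\rangle$. Each $T_i$ scores $11/4$, whereas the star with root child $c$ scores $3$. ∎

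### A.3 Proof of Theorem 3

We use Theorem 4 and Proposition 5, which are proved below. Eq. (3) and Lemma 1 give
$$\zeta_{h_K}(\delta)\le(K+1)\delta+11/\sqrt K .$$
For $K=3\delta^{-2/3}$, this is at most $(4+11/\sqrt3)\delta^{1/3}\le11\delta^{1/3}$.

Some tree in the decomposition has probability at least $1/n^2$. It satisfies $R(y,\mu)\le n^2R(p,\mu)$ for all $\mu$, so $\Delta_{n^2-1}(y)\le0$. This gives the bound $n^2\delta$.

For the lower bound, apply Proposition 5 with $b=\min\{\lfloor(n-2)/2\rfloor,\lfloor\delta^{-1/3}\rfloor\}$. Then $1/(96b)\ge\delta^{1/3}/96$. Also $b\ge\min\{n/5,\delta^{-1/3}/2\}$, so $b^2\delta\ge\min\{n^2\delta/25,\delta^{1/3}/4\}$. ∎

### A.4 Proof of Theorem 4

We use the following theorem of Fulkerson [1974]. For arc costs $c\ge0$, there are a laminar family $\mathcal L$ of nonempty subsets of $V$ and weights $\lambda_S>0$ such that
$$\sum_{S\in\mathcal L:\,a\in\operatorname{in}(S)}\lambda_S\le c_a\quad\text{for every arc }a,$$
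and $\sum_S\lambda_S$ is the minimum cost of an arborescence.

For $\mu\in\mathcal A$ and $t\in(0,1]$, put $M_v(t)=\{u\in V\setminus\{v\}:\mu_{uv}\ge t\}$. Since the incoming mass at $v$ is one, $|M_v(t)|\le1/t$.

**Lemma 10.** *For every $\mu\in\mathcal A$ there are*

- *numbers $\gamma_v\in[0,2]$ and $\Lambda_v\in[0,1]$;*
- *for each $t\in(0,1]$, a family $\mathcal L_t$ of disjoint nonempty token sets;*
- *for $v\in S\in\mathcal L_t$, a set $N_v(t)\subseteq S$ with $|N_v(t)|\le1/t$,*

*such that for all $y\in\mathcal Y$,*

$$\begin{aligned}R(y,\mu)={}&\sum_v\gamma_v\mathbb 1[y(v)=r]+\sum_v\int_0^{1-\Lambda_v}\mathbb 1[y(v)\notin M_v(t)\cup\{r\}]\,dt\\&+\int_0^1\sum_{S\in\mathcal L_t}D_{S,t}(y)\,dt,\end{aligned}\tag{4}$$

*where $D_{S,t}(y)=|\{v\in S:y(v)\notin N_v(t)\}|-1\ge0$.*

*Proof.* Let $c_a=1-\mu_a$. We first obtain a laminar family and modified costs $c'$. In both cases below, $\Lambda_v$ denotes the sum of $\lambda_S$ over the members of the resulting family that contain $v$.

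For arborescences, apply Fulkerson's theorem to $c$ and put $c'=c$. The arc $(r,v)$ shows that $\Lambda_v\le1$.

For dependency trees, add $n+1$ to the cost of each root arc before applying the theorem. Every optimal arborescence then has one root child. Remove $V$ from the family, and put $\kappa=n+1-\lambda_V$, where $\lambda_V=0$ if $V$ was absent. Obtain $c'$ by adding $\kappa$ to the root entries of $c$. The largest remaining set containing $v$, if any, is entered at $v$ by an arc from a token. Hence $\Lambda_v\le1$. Complementary slackness on the root arc $(r,v)$ of an optimal tree gives $\kappa=\Lambda_v-c_{rv}\le1$.

In both cases the weights are feasible for $c'$, the number $\gamma_v:=c'_{rv}-\Lambda_v$ lies in $[0,2]$, and
$$R(y,\mu)=\langle c',y\rangle-\sum_{S\in\mathcal L}\lambda_S\qquad(y\in\mathcal Y).$$

For $S\in\mathcal L$, let $a_S=\sum_{S'\supsetneq S}\lambda_{S'}$ and $I_S=(a_S,a_S+\lambda_S]$. The intervals of the sets containing $v$ partition $(0,\Lambda_v]$. Thus $\mathcal L_t=\{S:t\in I_S\}$ consists of disjoint sets.

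For $t\in(0,\Lambda_v]$, put $N_v(t)=M_v(1-\Lambda_v+t)\subseteq M_v(t)$. If $v\in S\in\mathcal L_t$ and $u$ is a token outside $S$, feasibility gives $c_{uv}\ge\Lambda_v-a_S>\Lambda_v-t$. Hence $u\notin N_v(t)$, so $N_v(t)\subseteq S$. The $\prec_y$-first vertex of $S$ has its head outside $S$, which shows that $D_{S,t}(y)\ge0$.

Finally,
$$c'_{y(v)v}=\gamma_v\mathbb 1[y(v)=r]+\int_0^{1-\Lambda_v}\mathbb 1[y(v)\notin M_v(t)\cup\{r\}]\,dt+\int_0^{\Lambda_v}\mathbb 1[y(v)\notin N_v(t)]\,dt .$$
Indeed, the right side equals $\gamma_v+\Lambda_v$ if $y(v)=r$, and equals $1-\mu_{y(v)v}$ otherwise. Sum over $v$ and subtract $\sum_S\lambda_S=\int_0^1|\mathcal L_t|\,dt$. ∎

Now fix $\mathbb P$ and $K$. For a token $v$, another vertex $k$, and $N\subseteq V\cup\{r\}$, define the event
$$F(v,k,N)=\{y:\ k\prec_y v,\ y(v)\notin N\}.$$
The use of a reference vertex $k$ to handle the "$-1$" in a subtour constraint comes from the formulation of Martin [1991].

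Let $\operatorname{Rare}(v,k,d)$ be the union of all events $F(v,k,N)$ with $|N|\le d$ and $\mathbb P(F(v,k,N))<1/K$. Whenever $|N|\le d$,

$$\mathbb 1[y\in F(v,k,N)]\le K\,\mathbb P(F(v,k,N))+\mathbb 1[y\in\operatorname{Rare}(v,k,d)].\tag{5}$$

**Lemma 11.** *$\mathbb P(\operatorname{Rare}(v,k,d))\le(d+1)/K$.*

*Proof.* If the union has any members, fix one, $F(v,k,N_0)$. Suppose $y$ lies outside it but in another member $F(v,k,N)$. Then $u=y(v)$ belongs to $N_0\setminus N$. The event $\{y':k\prec_{y'}v,\ y'(v)=u\}$ contains $y$ and is contained in $F(v,k,N)$, so it has probability below $1/K$. There are at most $d$ choices of $u$. The union is therefore covered by at most $d+1$ events of probability below $1/K$. ∎

The next lemma is a standard tree partition, in the style of Frederickson [1985].

**Lemma 12.** *Let $z$ be a tree and $s\ge1$ an integer. The tokens can be partitioned into blocks of size at most $2s-1$, each assigned a vertex called its hook, such that at most $n/s$ blocks have a token as hook and, for every $S\subseteq V$,*

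$$\#\{\text{blocks meeting }S\}\le|\{v\in S:z(v)\notin S\}|+\#\{\text{blocks with hook in }S\}.\tag{6}$$

*Proof.* While some token has at least $s$ proper descendants in the remaining tree, take a deepest such token. Each of its child subtrees has at most $s$ vertices. Collect whole child subtrees until their total size first reaches $s$ or more. Make them a block, with that token as hook, and delete them. At the end, make each remaining child subtree of $r$ a block with hook $r$. The bounds on sizes and hooks follow.

The head of each token is either in its block or is that block's hook. If a block $B$ meets $S$, the head of the $\prec_z$-first vertex of $B\cap S$ is therefore outside $S$, or is the hook of $B$ and lies in $S$. This proves Eq. (6). ∎

*Proof of Theorem 4.* We bound the three terms of Eq. (4). Their expectations under $\mathbb P$ are nonnegative and sum to $R(p,\mu)$. The error terms $Z_1,Z_2,Z_3$ below do not depend on $\mu$.

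**First term.** Since $0\le\gamma_v\le2$, this term is at most $K$ times its expectation, plus
$$Z_1(y)=2\sum_{v:\ \mathbb P(y'(v)=r)<1/K}\mathbb 1[y(v)=r].$$
We have $\mathbb EZ_1\le2n/K\le2nb/K$.

**Second term.** The range $t\le1/b$ contributes at most $n/b$. On the remaining range, apply Eq. (5) with $k=r$. The contribution is at most $K$ times the expectation of the second term, plus
$$Z_2(y)=\sum_v\int_{1/b}^1\mathbb 1[y\in\operatorname{Rare}(v,r,1+1/t)]\,dt .$$
Lemma 11 gives $\mathbb EZ_2\le n(\ln b+2)/K\le2nb/K$.

**Third term.** For each tree $z$ and each $t$, fix a partition from Lemma 12 with $s=\lceil b\sqrt t\rceil$, depending only on $z$ and $s$. Let $Q_{z,t}(y)$ count the ordered pairs $(v,k)$ of distinct tokens in a common block for which $y\in\operatorname{Rare}(v,k,1/t)$. Each token shares its block with at most $2s-2\le2b\sqrt t$ others. By Lemma 11,

$$\mathbb E_y\,Q_{z,t}(y)\le\frac{2nb\sqrt t\,(1+1/t)}K.\tag{7}$$

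Fix $y,z,t$ and $S\in\mathcal L_t$. For $v\in S$, let $k(v)$ be the $\prec_y$-first vertex of $S$ in the block of $v$. Let $S^\circ=\{v\in S:k(v)\ne v\}$, and for $v\in S^\circ$ write $F_v=F(v,k(v),N_v(t))$. Each block meeting $S$ contributes exactly one vertex to $S\setminus S^\circ$. Hence

$$\begin{aligned}D_{S,t}(y)&\le\sum_{v\in S^\circ}\mathbb 1[y\in F_v]+\#\{\text{blocks meeting }S\}-1\\&\le\sum_{v\in S^\circ}\mathbb 1[y\in F_v]+D_{S,t}(z)+\#\{\text{blocks with hook in }S\}.\end{aligned}\tag{8}$$

The second line uses Eq. (6) and $N_v(t)\subseteq S$.

Keep the events $F_v$ fixed and consider any tree $y'$. The $\prec_{y'}$-first vertex $v_0$ of $S$ has its head outside $N_{v_0}(t)$. If $v_0\in S^\circ$, then $y'\notin F_{v_0}$, because $k(v_0)\in S$ cannot precede $v_0$ in $\prec_{y'}$. Therefore $\sum_{v\in S^\circ}\mathbb 1[y'\in F_v]\le D_{S,t}(y')$, and so

$$\sum_{v\in S^\circ}\mathbb P(F_v)\le\mathbb E\,D_{S,t}.\tag{9}$$

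Apply Eqs. (5) and (9) to Eq. (8). Sum over the disjoint sets of $\mathcal L_t$, and average over $z\sim\mathbb P$. This gives
$$\sum_{S\in\mathcal L_t}D_{S,t}(y)\le(K+1)\sum_{S\in\mathcal L_t}\mathbb E\,D_{S,t}+\frac n{b\sqrt t}+\mathbb E_z\,Q_{z,t}(y).$$
After integration, the third term is at most $K+1$ times its expectation, plus $2n/b$, plus $Z_3(y)=\int_0^1\mathbb E_zQ_{z,t}(y)\,dt$. Eq. (7) gives $\mathbb EZ_3\le16nb/(3K)$.

**Conclusion.** Adding the three bounds and maximizing over $\mu$ yields
$$\Delta_K(y)\le\frac{3n}b+Z_1(y)+Z_2(y)+Z_3(y),\qquad\mathbb E(Z_1+Z_2+Z_3)\le\frac{10nb}K .$$
This proves the first assertion. If $K\ge10/3$, take $b=\sqrt{3K/10}$ to get $\mathbb E\Delta_K\le2\sqrt{30}\,n/\sqrt K\le11n/\sqrt K$. If $K<10/3$, use $\Delta_K\le n$. ∎

### A.5 Proof of Proposition 5

Take $\psi=p=p^{(b)}$. Apply Lemma 8 to a small positive multiple of $\omega$. By Lemma 9, the tree $h(p)$ agrees with some $T_{ij}$ in each gadget.

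For that pair $(i,j)$, let $H$ consist of the path arcs in both directions, the arc $(u_1,w_i)$, and the arcs $(w_i,u_{j'})$ with $j'\ne j$. All these arcs lie inside $U\cup\{w_i\}$, so a tree contains at most $b$ of them. This bound is attained by attaching $u_1$ to $o$, orienting the path from $u_1$, and attaching $W$ to $u_1$. The configuration $T_{ij}$ contains $b-1$ arcs of $H$. Every other configuration contains $b$.

Each token has at most three incoming arcs in $H$. For $\theta\in(0,1]$, the vector $\nu$ that equals $\theta/12$ on the sets $H$ of all gadgets, and zero elsewhere, is therefore admissible. Lemmas 8 and 1 give $\mu\in\mathcal A_{\rm dep}$ with
$$R(h(p),\mu)\ge\frac{\theta m}{12},\qquad R_{\rm adv}(p,\mu)\le R(p,\mu)=\frac{\theta m}{12b^2}.$$
Choose $\theta=\min\{1,12nb^2\delta/m\}$. Then $\zeta_h(\delta)\ge\min\{b^2\delta,m/(12n)\}$. Finally, $m\ge(n-2)/(4b)\ge n/(8b)$. ∎

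### A.6 Proof of Corollary 6

Compute $p$ and $\mathbb P$ as in Section 3.3. For $j\ge0$, let $K_j=40(j+1)^24^j$. Theorem 4 with $b=2^j$ and Markov's inequality give
$$\mathbb P\big(\Delta_{K_j}(y)>4n/2^j\big)\le\frac1{4(j+1)^2}.$$
These bounds sum to less than $1/2$. The trees of probability below $1/(2n^2)$ also have total probability less than $1/2$.

Some tree therefore has probability at least $1/(2n^2)$ and satisfies $\Delta_{K_j}(y)\le4n/2^j$ for all $j$. Let $h$ return such a tree. Its probability bound implies $R(y,\mu)\le2n^2R(p,\mu)$. This gives the linear bound and makes the conditions with $K_j\ge2n^2$ automatic. Only $O(\log n)$ conditions need to be tested for each tree.

For every $j$, we now have $\zeta_h(\delta)\le41(j+1)^24^j\delta+4/2^j$. Put $L=\log_2(2/\delta)$. If $\delta L^2>1$, the remaining claim follows from $\zeta_h\le1$. Otherwise choose $j$ with $2^j\le(\delta L^2)^{-1/3}<2^{j+1}$. Then $j+1\le L$, and the bound is at most $49(\delta L^2)^{1/3}$. ∎

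### A.7 Proof of Theorem 7

**Lower bound.** Split the non-hub tokens into two paths $U,W$ whose sizes differ by at most one. Give weight $3$ to path arcs in both directions, weight $2$ to all arcs between $U$ and $W$, and weight $1$ to $(o,u_1)$ and $(o,w_1)$.

The count in Lemma 9 shows that a maximizing tree uses one of the two arcs from $o$, an orientation of each path, and one arc between the paths. That crossing arc is arbitrary and determines all the other heads in $U\cup W$. There are thus $J=2|U||W|=\lfloor(n-2)^2/2\rfloor\ge2$ standard maximizers. Let $p$ be their average.

A decoder with a finite linear constant is Fisher consistent, so $h(p)$ is a maximizer by Lemma 8. Lower the weight of its crossing arc by one. For the new weights $\nu$, we have $R(h(p),\nu)=1$ and $R(p,\nu)=1/J$. Rescale $\nu$ to be admissible. Lemmas 8 and 1 give $C_n\ge J$.

**Upper bound.** We remove trees successively, as in fractional packing [Gabow and Manu, 1998]. The obstruction formed by two cuts in Lemma 13 is related to the double cuts of Bernáth and Pap [2015]. Since $\mathcal A_{\rm dep}$ is a face of $\mathcal A_{\rm arb}$, every tree in a decomposition of a point of $\mathcal A_{\rm dep}$ is a dependency tree. We may therefore work in $\mathcal A_{\rm arb}$.

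For $x\in\beta\mathcal A_{\rm arb}$ with $\beta>0$, call $S$ *tight* if $x(\operatorname{in}(S))=\beta$. Call a tree *compatible* if it lies in the support of $x$ and enters each tight set once. Every tree in a decomposition of $x/\beta$ is compatible. Call an arc *heavy* if $x_a\ge1$, and *light* otherwise.

We use the standard uncrossing lemma [Lau et al., 2011]: if $\mathcal L$ is a maximal laminar family of tight sets, then the incidence vectors of $\operatorname{in}(S)$ for $S\in\mathcal L$, restricted to the support of $x$, span those of all tight sets. Evaluating at $x$ shows that the coefficients in any such representation sum to one. A tree in the support is therefore compatible as soon as it enters each member of $\mathcal L$ once. The family $\mathcal L$ contains all singletons and at most $n-1$ other sets, so the span has dimension between $n$ and $2n-1$.

**Lemma 13.** *If $\beta\ge\lfloor n^2/2\rfloor$, some compatible tree uses only heavy arcs.*

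*Proof.* No set of at most $\lfloor n^2/2\rfloor$ light arcs can meet every compatible tree. Its $x$-weight would be both less than $\beta$ and, by decomposing $x$, at least $\beta$.

Add $\{r\}$ and $V\cup\{r\}$ to $\mathcal L$. A compatible tree induces an arborescence on every member $S$. Call its root the *top* of $S$. Working upwards, we construct nonempty sets $X(S)\subseteq S$ with two properties.

(a) Each vertex of $X(S)$ is the root of a heavy arborescence on $S$ that induces an arborescence on every member of $\mathcal L$ contained in $S$.

(b) Every compatible tree whose top of $S$ is outside $X(S)$ contains a light arc from $S\setminus X(S)$ to $X(S)$.

For a singleton, take $X(S)=S$. Any other $S$ is partitioned by its children in $\mathcal L$. Form a digraph on these children, with $C\to C'$ if a heavy arc goes from $C$ to $X(C')$. For a strongly connected component $\mathcal Q$ with no incoming arc, which we call a source, put $X_{\mathcal Q}=\bigcup_{C\in\mathcal Q}X(C)$.

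The set $X_{\mathcal Q}$ has property (b). Indeed, take a compatible tree $y$ whose top of $S$ is outside $X_{\mathcal Q}$. Let $v$ be the $\prec_y$-first vertex of $\bigcup\mathcal Q$. It is the top of its child $C$. If $v\notin X(C)$, apply (b) to $C$. If $v\in X(C)$, then $v$ is not the top of $S$, so its head lies in $S\setminus\bigcup\mathcal Q$. The arc into $v$ is then light, because $\mathcal Q$ is a source.

There is only one source. If $S\subseteq V$ had two, their sets $X_{\mathcal Q}$ would be disjoint, and every top would be outside at least one of them. Property (b) would give at most $2\lfloor n^2/4\rfloor=\lfloor n^2/2\rfloor$ light arcs meeting every compatible tree. If $S=V\cup\{r\}$, the child $\{r\}$ forms a source. Another source would give at most $\lfloor(n+1)^2/4\rfloor\le\lfloor n^2/2\rfloor$ such arcs. Both cases are impossible.

Set $X(S)=X_{\mathcal Q}$ for the unique source. Every child is reachable from any child in $\mathcal Q$. Choose an arborescence on the children, realize it by heavy arcs, and apply (a) within each child. This proves (a) for $S$. Finally, $X(V\cup\{r\})=\{r\}$, and (a) gives the required tree. ∎

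Let $C=\lfloor n^2/2\rfloor+n-1$, and start with $x=Cp$ and $\beta=C$. Take a heavy compatible tree $y$. If $x-y\in(\beta-1)\mathcal A_{\rm arb}$, stop. Otherwise take the largest $\tau\in[0,1)$ with $x-\tau y\in(\beta-\tau)\mathcal A_{\rm arb}$, replace $(x,\beta)$ by $(x-\tau y,\beta-\tau)$, and repeat.

Such a step preserves the support, because $y$ is heavy and $\tau<1$. It also preserves all tight sets, and creates a tight set that $y$ enters more than once. The vector of this new set is outside the old span: otherwise the coefficients representing it would sum to one, and $y$ would enter it once. There are therefore at most $n-1$ such steps. In particular $\beta\ge\lfloor n^2/2\rfloor$ throughout, so Lemma 13 always applies.

At termination, adding back the removed trees gives $Cp=y+(C-1)q$ for some $q\in\mathcal A$. Hence $R(y,\mu)\le C\,R(p,\mu)$ for every $\mu$. Taking $p$ to be an equilibrium prediction and applying Lemma 1 proves $C_n\le C$. ∎
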